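# Backward stability for parabolic equations with unbounded Robin coefficients in arbitrary smooth domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the final value of a solution of a parabolic equation determines its past when the Robin coefficient is only in $L^r$ of the lateral boundary, as happens in nonlinear boundary control. The answer is positive if $r>\max\{N+1,3(N-2)/2\}$, for every smooth bounded domain of $\mathbb R^N$, $N\ge2$, and every symmetric elliptic operator with smooth time-independent coefficients. For $N\le 8$ this is the whole range $r>N+1$. Bounded sets of solutions satisfy a Hölder estimate at time $t$ with any exponent below $t/T$. The main step is a new $L^q$ bound for boundary values of Neumann spectral clusters, for $q$ in an explicit interval starting at $2$. It needs no curvature assumption and has, up to an arbitrarily small loss, the exponent of whispering gallery beams.

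## Keywords

Backward uniqueness, Robin boundary conditions, spectral clusters, qualification conditions

## 1 THE BACKWARD PROBLEM

Our object is the equation

$$\frac{\partial y}{\partial t}+Ay+ay=0\ \text{ in } Q=\Omega\times]0,T[,\qquad \frac{\partial y}{\partial n_A}+by=0\ \text{ on }\Sigma=\Gamma\times]0,T[. \tag{1}$$

A solution means a weak solution in $C(\bar Q)\cap L^2(0,T;H^1(\Omega))$. Two assumptions are used.

- (A1) $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded with $C^\infty$ boundary $\Gamma$. The operator $Ay=-\sum D_j(a_{ij}(x)D_iy)$ is uniformly elliptic, with real symmetric coefficients in $C^\infty(\bar\Omega)$.
- (A2) $a\in L^\infty(Q)$ and $b\in L^r(\Sigma)$, where $\max\{N+1,\tfrac32(N-2)\}<r<\infty$.

With $r>N+1$, (1) is the linearized state equation of (Raymond, 1996). That paper solves the adjoint equation with a measure as final datum and defines the trace $p(0)$ of the adjoint state. Can this trace vanish when the measure does not? Can two distinct trajectories driven by the same control meet? Both questions concern backward uniqueness for (1). The coefficient $b$ is a function of the control, so it has no regularity in time.

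**Theorem 1** *Assume (A1) and (A2). If $0<t<T$ and $0<\vartheta<t/T$, every solution of (1) satisfies*

$$\|y(t)\|_{L^2(\Omega)}\le C\,\|y\|_{C(\bar Q)}^{1-\vartheta}\,\|y(T)\|_{L^2(\Omega)}^{\vartheta}, \tag{2}$$

*where $C$ depends on $a$ and $b$ only through bounds for $\|a\|_{L^\infty}$ and $\|b\|_{L^r}$. In particular $y(T)=0$ implies $y=0$.*

**Remark** No sign condition is imposed on $b$. Neumann eigenfunctions show that (2) is false for $\vartheta>t/T$, already when $a=b=0$. We make no assertion for $N\ge9$ and $N+1<r\le 3(N-2)/2$.

## 2 BOUNDARY VALUES OF SPECTRAL CLUSTERS

Let $\mathcal A$ be the Neumann realization of $A$, and let $|\cdot|_q$ be the norm of $L^q(\Gamma)$. We set

$$q=\frac{2r}{r-1},\qquad \nu=\frac{N-2}{2r},\qquad \sigma=\frac N{2r}.$$

**Theorem 2** *Assume (A1) and $r\ge\max\{9N/8,\,3(N-2)/2\}$, that is, $\sigma\le4/9$ and $\nu\le1/3$. Let $1\le\delta\le k$, and let $u$ belong to the spectral subspace of $\sqrt{\mathcal A}$ for $[k,k+\delta]$. Then, for every $\varepsilon>0$,*

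$$|u|_q^2\le C_\varepsilon\, k^{2/3+\nu+\varepsilon}\,\delta^{1/3+\sigma}\,\|u\|_{L^2(\Omega)}^2. \tag{3}$$

**Remark** The exponent $2/3+\nu$ cannot be lowered. In the unit ball, take the normalized Neumann eigenfunction of lowest frequency $k$ with angular part $(x_1+ix_2)^j$. Then $k-j$ is of order $j^{1/3}$, and Rellich's identity gives $|u|_2^2=2k^2/(k^2-j(j+N-2))\ge ck^{2/3}$. Half of this mass lies in a set of measure $O(k^{-(N-2)/2})$, so $|u|_q^2\ge ck^{2/3+\nu}$.

We shall decompose the trace according to the angle of incidence and to the curvature of $\Gamma$ in the direction of propagation. In concave directions waves leave the boundary, and their trace is small. In convex directions they stay in a thin layer, where they disperse along $\Gamma$.

### Tools

We fix a small $\varepsilon$ and take $k$ large. The notation $X\lessapprox Y$ means $X\le C_\varepsilon k^{C\varepsilon}Y$ with $C$ independent of $\varepsilon$. *Negligible* means $O(k^{-M})$ for all $M$. We use the trace inequality

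$$|u|_q\le C\|u\|_{L^2}^{1-\alpha}\|u\|_{H^1}^\alpha,\qquad \alpha=(1+\nu+\sigma)/2. \tag{4}$$

We give $\Gamma$ the metric induced by $(a_{ij})^{-1}$, and put $\Lambda=\sqrt{-\Delta_\Gamma}$ and $q_0=2N/(N-2)\le\infty$. If $g$ has $\Lambda$-spectrum in $[k-\omega,k+\omega]$, with $1\le\omega\le Ck$, then

$$|g|_{q_0}^2\le Ck^{(N-2)/N}\omega\,|g|_2^2,\qquad |g|_q^2\le Ck^\nu\omega^\sigma|g|_2^2. \tag{5}$$

The first bound is that of (Sogge, 1988), summed over unit intervals; it is elementary for $N=2$. The second follows since $1/q=(1-\sigma)/2+\sigma/q_0$. Both extend to Hilbert-valued $g$.

Let $\mathcal S$ be the class of bounded families of operators on $\Gamma$ that are sums of a smooth multiplication and a semiclassical pseudodifferential operator, of parameter $1/k$, with compactly supported symbol. We need the following facts (Zworski, 2012):

- $[\mathcal S,\mathcal S]\subset k^{-1}\mathcal S$;
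- $f(\Lambda^2/k^2)\in\mathcal S$ if $f$ is smooth and constant at infinity;
- for such real $f$ and bounded $t$, conjugation by $\exp(itkf(\Lambda^2/k^2))$ preserves $\mathcal S$ (Egorov's theorem).

Write $\mathrm{ad}_XG=[X,G]$. We say that $G$ has *spread* $\ell$ if $\|\mathrm{ad}_X^jG\|\le C_{X,j}\ell^j$ for all $X\in\mathcal S$ and $j\ge0$.

**Lemma 3** *(i) If $\mathcal W(t)$ is self-adjoint and $\int\|\mathrm{ad}_X^j\mathcal W(t)\|dt\le C_{X,j}\ell^j$ for $j\ge1$, its unitary propagator has spread $\ell$.*

*(ii) Let $Y\in\mathcal S$ be self-adjoint and $f\in\mathbb R+C_c^\infty(\mathbb R)$. Then $\|[f(Y/h),G]\|\le Ch^{-1}\|[Y,G]\|$. If $h\le C$, then $f(Y/h)$ has spread $1/(kh)$.*

*(iii) If $G$ has spread $\ell$ and $X\in\mathcal S$ is self-adjoint, then $\|1_{X\le c}\,G\,1_{X\ge c+d}\|\le C_j(\ell/d)^j$.*

*Proof.* Duhamel's formula and induction on $j$ give (i). The same argument for $e^{itY/h}$ gives bounds polynomial in $t$, and (ii) follows by Fourier inversion. The operator $G_1$ in (iii) equals $-\int_0^\infty e^{tX}[X,G_1]e^{-tX}dt$. Hence $\|G_1\|\le d^{-1}\|[X,G_1]\|$, and we iterate. ∎

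### Reduction to one curvature and one angle

Let $\|u\|_{L^2(\Omega)}=1$. By (4) we may assume $\delta\le k^{1-\varepsilon}$. We use boundary normal coordinates $(z,x)$ and cut $u$ off to a thin collar $0\le z<z_0$. From now on $\|\cdot\|$ is the norm of $L^2(\mathbb R_+\times\Gamma)$. Moving first order terms to the right, we get

$$-u''+(B(z)-k^2)u=f,\quad u'(0)=0,\quad \|u\|\le C,\quad\|u\|_{H^1}\le Ck,\quad \|f\|\le Ck\delta. \tag{6}$$

Here $B(z)=-\mathrm{div}\,\nabla_z$, where $\nabla_z$ is the gradient of a metric on $\Gamma$ depending smoothly on $z$, the divergence is that of the measure of $\Gamma$, and $B(0)=\Lambda^2$.

We split $u=u_-+u_0+u_+$ by smooth functions of $\Lambda^2/k^2$ supported in $[0,\frac34]$, $[\frac12,2]$ and $[\frac32,\infty[$. Their commutators with $B(z)$ are $O(k)$, so each part satisfies (6).

For small $z_0$, the energy estimate gives $\|u_+\|_{H^1}+k\|u_+\|\le C\delta$. For $u_-$, the function $e=|u_-'|_2^2-\langle(B-k^2)u_-,u_-\rangle$ satisfies $\int|e'|\le Ck^2\delta$ and $e(0)\ge k^2|u_-(0)|_2^2/4$. By (4) and Bernstein's inequality, $|u_\pm(0)|_q^2\le C\delta k^{\nu+\sigma}$, which is within (3). Only $u_0$ remains, and we call it $u$.

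Let $B_0=k^2f_0(\Lambda^2/k^2)$, where $f_0$ is smooth, nondecreasing, constant at infinity, and $f_0(\lambda)=\lambda-1$ on $[0,10]$. Let $\pi$ be a real $C_c^\infty$ function of $\Lambda^2/k^2$ equal to $1$ near $[\frac12,2]$. Put $W(z)=\pi(B(z)-B(0))\pi$, cut off smoothly beyond $z_0$. Then $W(0)=0$, and $k^{-2}B_0$ and all $k^{-2}W^{(j)}(z)$ belong to $\mathcal S$. We set

$$P=-\partial_z^2+B_0+W(z),\qquad [w]_\tau=\|w\|+\tau k^{-1}\|Pw\|$$

for $w\in H^2(\mathbb R_+;L^2(\Gamma))$ with $w'(0)=0$. By (6), $\|Pu\|\le Ck\delta$.

Curvature is measured by $K=W'(0)/(C_0k^2)$, where $C_0$ is chosen so that $\|K\|\le1$. Put $\kappa_*=\max\{k^{-1/5},\delta^{3/2}k^{-1/2}\}$. A dyadic partition writes the identity as a sum of operators $\Pi=\phi(K/\kappa)$ of three types:

- *flat*: $\kappa=\kappa_*$ and $\operatorname{supp}\phi\subset[-2,2]$;
- *convex*: $\kappa_*<\kappa\le2$ and $\operatorname{supp}\phi\subset[\frac12,2]$;
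- *concave*: $\kappa_*<\kappa\le2$ and $\operatorname{supp}\phi\subset[-2,-\frac12]$.

To each $\Pi$ we attach

$$\tau=\min\{\kappa,1/\delta\},\qquad m=(k^2\kappa)^{1/3},\qquad \Theta=m^2\tau/k .$$

Then $\Theta=1$ in the flat case, and $1\le\Theta\le Ck^{1/3}$ otherwise.

On the spectral set $|B_0|\le k^2$ we use a second dyadic partition, into operators $Z=\psi(B_0/(m^2s))$ with $k^\varepsilon\le s\le2k^2/m^2$. Here $\psi$ is supported in $[-2,2]$ if $s=k^\varepsilon$, and in one of the intervals $\pm[\frac12,2]$ otherwise. In the sum below the frequency cutoff $\pi$ is applied first: $u(0)=\sum_\Pi\Pi u(0)$, and each $\Pi$ either is the identity or has spread $1/(k\kappa)\le k^{-4/5}$. By Lemma 3(iii), the part of $\Pi u(0)$ where $B_0>2k^2$ is negligible in $L^2$. It is also negligible in $L^q$, since $\Pi u(0)$ has frequencies $O(k)$. We therefore continue the second partition by one more dyadic step, so that it covers $|B_0|\le 2k^2$. Up to a negligible error, $u(0)$ is then a sum of $O(\log^2k)$ terms $Z\Pi u(0)$.

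**Proposition 4** *For every such pair and every $w$ with $w'(0)=0$,*

$$|Z\Pi w(0)|_q^2\lessapprox k^\nu m\,\tau^{-\sigma}[w]_\tau^2. \tag{7}$$

*Proof of Theorem 2.* If $\tau=1/\delta$, then (7) is enough, because $\kappa\le2\delta$. Suppose that $\tau=\kappa<1/\delta$, so that $\tau\ge k^{-1/5}$. We claim that

$$\int_0^\infty\!\!\int_{|x-x_0|\le C\tau}|u|^2\le C\tau\delta\qquad(x_0\in\Gamma). \tag{8}$$

Let $v$ satisfy (6). Put $\varphi=(\tau^2+|x-x_0|^2)^{1/2}$ and $Y=\nabla_z\varphi$. We multiply the equation by $2Y\bar v+(\mathrm{div}\,Y)\bar v$ and integrate. This multiplier is skew-adjoint, so the term in $k^2$ drops out, and

$$\iint \mathrm{Hess}\,\varphi(\nabla v,\nabla\bar v)\le C(k^2\delta+k\tau^{-2})\le Ck^2\delta .$$

As $\varphi$ is convex and Lipschitz in $\mathbb R^N$, its Hessian on $\Gamma$ is at least $c\tau^{-1}1_{|x-x_0|\le C\tau}-C$. Thus (8) holds for $k^{-1}\nabla_xv$. Now $u=-\Delta_\Gamma\Lambda^{-2}u=k^{-1}\sum Y_jv_j+O_{L^2}(k^{-1})$, with finitely many smooth vector fields $Y_j$ and with $v_j\in\mathcal Su$ satisfying (6). This proves (8).

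Take a grid of cubes $I_i\subset\mathbb R^N$ of side $\tau$, and cutoffs $\chi_i$ equal to $1$ on $2I_i$ and supported in $3I_i$. By Lemma 3, $Z$ has spread $\tau/(\Theta s)$ and $\Pi$ has spread $\tau/(\Theta m)$. Both are at most $k^{-\varepsilon}\tau$. Hence $Z\Pi(1-\chi_i)u(0)$ is negligible on $I_i$ in $L^2$, and in $L^q$ by interpolation with (5). Moreover, up to negligible terms,

$$[\chi_iu]_\tau\le C\|1_{4I_i}u\|+\tau k^{-1}\|1_{4I_i}Pu\| .$$

Therefore $\sum_i[\chi_iu]_\tau^2\le C$ and, by (8), $\sup_i[\chi_iu]_\tau^2\le C\tau\delta$. We apply (7) to each $\chi_iu$ and sum $q$-th powers:

$$|Z\Pi u(0)|_q^2\lessapprox k^\nu m\tau^{-\sigma}(\tau\delta)^{1/r}=k^{2/3+\nu}\kappa^{1/3-\nu}\delta^{1/r}.$$

Since $\nu\le1/3$ and $\kappa\le1$, (3) follows. ∎

### Dispersion in a thin layer

Let $\|\cdot\|_*$ be the norm of $L^{q_0}(\Gamma;L^2(\mathbb R_+))$. The next lemma improves (5) by replacing $\omega$ with $1/\tau$.

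**Lemma 5** *Let $0<\tau\le1$, $kH^2\tau\le1$ and $k^\varepsilon\le\omega\le\min\{kH,k^{3/4}\}$. If $w$ is supported in $z\le H$, $w'(0)=0$, and $w$ has spectrum in $|B_0|\le k\omega$, then*

$$\|w\|_*^2\lessapprox k^{(N-2)/N}\tau^{-1}[w]_\tau^2 .$$

*Proof.* Let $P_H$ be the Neumann realization of $P$ with $W(z)$ replaced by $W(\min\{z,H\})$. Put $U(t)=e^{-itP_H/k}$, $U_0(t)=e^{-itB_0/k}$ and $\tau_1=k^{-2\varepsilon}\tau$. Let $Z=\psi(B_0/(k\omega))$, with a real $\psi\in C_c^\infty$ equal to $1$ on $[-1,1]$. Then $w=Z(1+i\tau_1P_H/k)^{-1}g$ with $\|g\|\le[w]_\tau$. By duality it suffices to bound, from $L^{q_0'}$ to $L^{q_0}$, the operator

$$Z(1+\tau_1^2P_H^2/k^2)^{-1}Z=\frac1{2\tau_1}\int e^{-|t|/\tau_1}ZU(t)Z\,dt .$$

Times $|t|\ge k^{-\varepsilon}\tau$ are negligible. Times $|t|\le k^{2\varepsilon}/\omega$ are handled by (5). On a remaining dyadic range $|t|\approx t_1$, the integral has $L^2$ norm at most $Ct_1$. We shall prove that the kernel, an operator on $L^2(\mathbb R_+)$, satisfies

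$$\int_{|t|\approx t_1}\|(ZU(t)Z)(x,x')\|\,dt\lessapprox(k/t_1)^{(N-2)/2}. \tag{9}$$

Interpolation then gives $t_1^{1-2/N}(k/t_1)^{(N-2)/N}=k^{(N-2)/N}$ for each range, and the lemma follows.

Write the right-hand factor as $Z=Z\pi$. By Fourier inversion it is, up to a negligible error, an average with bounded total weight of operators $U_0(t')\pi$, with $|t'|\le k^\varepsilon/\omega$. Put $t''=t+t'$ and $G=U_0(-t'')U(t)U_0(t')$. We have to estimate the kernel of $ZU_0(t'')G\pi$.

*The factor $G$.* Apart from the unitary factor $e^{it\partial_z^2/k}$, which commutes with $\mathcal S$, the operator $G$ is a propagator. Its generator is $k^{-1}W(\min\{z,H\})$, conjugated by $U_0$ and by the group of $\partial_z^2$. By Egorov's theorem, the $j$-th commutators of this generator with $X\in\mathcal S$ are $O(Hk^{1-j})$. Put $\ell=(t_1/k)^{1/2}$. Then $Ht_1\le\ell$ and $1/k\le\ell\le1/\omega$. By Lemma 3(i), $G$ has spread $\ell$.

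*The scalar factor.* Let $\varphi=U_0(-t'')Z\delta_x$ and $\varrho=\mathrm{dist}(x,\cdot)$. Since $\omega^2t_1\le k$, the operator $U_0(-t'')Z$ equals $\mu(\Lambda)$, where $\mu(\lambda)=e^{2it''(\lambda-k)}\mu_0((\lambda-k)/\omega)$ and $\mu_0$ is bounded in $C_c^\infty$.

By the Hadamard parametrix (Sogge, 2014), its kernel is $\sum_\pm\int e^{\pm i\lambda\varrho}\mu(\lambda)c_\pm d\lambda$, up to a negligible term. For $\varrho\ge1/k$ the amplitudes satisfy $|\partial_\lambda^j\partial_{x'}^\beta c_\pm|\le C(k/\varrho)^{(N-2)/2}k^{-j}\varrho^{-|\beta|}$; for smaller $\varrho$ one replaces $\varrho$ by $1/k$. We integrate by parts in $\lambda$ and use $\omega t_1\ge k^{2\varepsilon}$. Up to a negligible term, this gives $\varphi=e^{\pm ik\varrho}c$, where $c$ is supported in $|\varrho-2|t''||\le k^\varepsilon/\omega$ and

$$|\partial^\beta c|\le C_\beta\,\omega^{|\beta|}M_0,\qquad M_0=\omega(k/t_1)^{(N-2)/2}.$$

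*The product.* We must bound $(\pi G^*\varphi e)(x')$ for unit vectors $e\in L^2(\mathbb R_+)$. By Lemma 3(iii) we may cut $\varphi$ off to the ball of radius $k^\varepsilon\ell$ about $x'$. Call the result $\varphi_1$. It is negligible unless $t$ lies in a set of measure $O(k^\varepsilon/\omega)$.

On this ball, $k\nabla\varrho$ varies by $O(k^{1+\varepsilon}\ell/t_1)=O(k^\varepsilon/\ell)$. Choose $X_j\in\mathcal S$ equal to $-ik^{-1}\partial_j$ in a chart at $x'$, on frequencies $O(k)$. With $\xi=\pm\nabla\varrho(x')$,

$$|(X_j-\xi_j)^n\varphi_1|_2\lessapprox(k\ell)^{-n}\ell^{(N-1)/2}M_0,\qquad 0\le n\le N .$$

The same bounds hold for $\pi G^*\varphi_1e$, because $\pi G^*$ has spread $\ell\le1/(k\ell)$. Sobolev's inequality at scale $\ell$ shows that its value at $x'$ is $\lessapprox M_0$. Integration in $t$ gives (9). ∎

### The three types of curvature

To prove Proposition 4, let $[w]_\tau=1$. We rescale by $\rho=mz$ and put

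$$v(\rho)=m^{-1/2}\Pi w(\rho/m),\qquad D=m^{-2}B_0,\qquad R(\rho)=m^{-2}\big(W(z)-zW'(0)\big).$$

Let $F=C_0f_1(K/\kappa)$, where $f_1\in\mathbb R+C_c^\infty$ is the identity near $\operatorname{supp}\phi$. We choose $f_1\ge1/8$ in the convex case and $f_1\le-1/8$ in the concave case. Set

$$V(\rho)=\rho F+R(\rho),\qquad L=-\partial_\rho^2+D+V(\rho).$$

On $v$, the operator $L$ agrees with $m^{-2}P$. We have $k/(m^2\kappa)\le1/\Theta$, $k^2/m^4\le\Theta^{-2}$ and $m\ge\Theta^2/2$. With Lemma 3(ii), these give

$$\|v\|\le C,\quad \|Lv\|+\|[L,F]\|\le \frac C\Theta,\quad \|[D,V(\rho)]\|\le \frac{C\rho}\Theta,\quad \|R^{(j)}\|\le C_j\Theta^{2-2j}\ \ (j\ge2). \tag{10}$$

**Lemma 6** *Let $s\ge1$ and $v_s=\psi(D/s)v$, with $\psi$ smooth and supported in $[-2,2]$.*

*(i) We have $|v_s(0)|_2^2\le Cs^{1/2}$. If $\psi$ is supported in one of the intervals $\pm[\frac12,2]$, then $|v_s(0)|_2^2\le C(s^{-1}+s^{-1/2}\Theta^{-1})$.*

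*(ii) In the concave case, for $s=\Theta^{8/5}$, we have $|v_s(0)|_2^2\le C\Theta^{-4/5}$.*

*(iii) In the convex case, for $k^\varepsilon\le s\le\Theta^{4/5}$, we have $|v_s(0)|_{q_0}^2\lessapprox k^{(N-2)/N}\tau^{-1}s^{5/4}$.*

*Proof.* By (10) and Lemma 3(ii), $Lv_s$ has norm $O(1/\Theta)$ on any interval $[0,Cs]$. Below, $\chi$ is a cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$.

(i) Put $\rho_0=\min\{s,\Theta s^{1/2}\}$. On $[0,4\rho_0]$ we have $\|V\|\le Cs$ and $\|V'\|\le C(1+s^{1/2}/\Theta)$. Caccioppoli's inequality gives $\int_0^{2\rho_0}|v_s'|_2^2\le Cs$, and the first bound follows.

The energy $e=|v_s'|_2^2-\langle(D+V)v_s,v_s\rangle$ satisfies $e'=-2\,\mathrm{Re}\langle Lv_s,v_s'\rangle-\langle V'v_s,v_s\rangle$. Hence

$$|e(0)|\le\rho_0^{-1}\int_0^{\rho_0}|e|+\int_0^{\rho_0}|e'|\le C(1+s^{1/2}/\Theta).$$

Under the support condition, $|e(0)|\ge s|v_s(0)|_2^2/2$.

(ii) Put $\eta=s^{-1/2}$ and $\tilde v=\chi(\rho/s)v_s$. Here $\rho_0=s$, so the bound for $v_s'$ gives $\|L\tilde v\|\le C\eta$. Let $R_6$ be the Taylor polynomial of $R$ of degree $6$, and set

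$$\tilde R(\rho)=\frac{R_6(\rho)}{1+(\rho/(c_1\Theta^2))^6}.$$

By (10), $\|R-\tilde R\|\le Cs(s/\Theta^2)^6=C\eta$ on $[0,2s]$. Also $\tilde R$ is holomorphic in $|\arg\rho|\le1/10$, where $\|\tilde R'\|\le Cc_1$ with $C$ independent of $c_1\le1$.

For $0<\mathrm{Im}\,\theta<1/10$, consider the form

$$\mathfrak a_\theta(h,h_1)=\int_0^\infty e^{-2\theta}\langle h',h_1'\rangle+\big\langle(D+e^\theta\rho F+\tilde R(e^\theta\rho)-i\eta)h,h_1\big\rangle\,d\rho$$

on the space of $h\in H^1(\mathbb R_+;L^2(\Gamma))$ with $\rho^{1/2}h\in L^2$. Recall that $F\le-C_0/8$ and that $\tilde R$ is self-adjoint on the real axis. For $c_1$ small and $|\mathrm{Re}\,\theta|<1$ it follows that

$$-\mathrm{Im}\,\mathfrak a_\theta(h,h)\ge c\,\mathrm{Im}\,\theta\,\big(\|h'\|^2+\|\rho^{1/2}h\|^2\big)+\eta\|h\|^2. \tag{11}$$

Given $g\in L^2(\Gamma)$, the Lax–Milgram theorem yields $h_\theta$, holomorphic in $\theta$, with $\mathfrak a_\theta(h_\theta,h_1)=e^{-\theta}\langle g,h_1(0)\rangle$. A real translation of $\theta$ only dilates $h_\theta$. So $h_\theta(0)$ does not depend on $\mathrm{Re}\,\theta$ and, being holomorphic, is constant.

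Taking $\theta=i/20$ in (11), we get $|h_\theta(0)|_2\le C|g|_2$. Then (11) gives $\eta\|h_\theta\|^2\le C|g|_2^2$ for all $\theta$. Finally we take $h_1=\tilde v$, integrate by parts and let $\theta\to0$:

$$|\langle g,\tilde v(0)\rangle|\le C\eta^{-1/2}|g|_2\,\|(L+\tilde R-R+i\eta)\tilde v\|\le C\eta^{1/2}|g|_2 .$$

(iii) For a large constant $C_1$, we have $\langle(D+V)v_s,v_s\rangle\ge s|v_s|_2^2$ on $[C_1s/2,4C_1s]$. For nested subintervals $I'\subset I$ with gaps of order $s$, Caccioppoli's inequality gives

$$\int_{I'}|v_s'|_2^2+s|v_s|_2^2\le Cs^{-1}\Theta^{-2}+Cs^{-2}\int_I|v_s|_2^2 .$$

As $s\ge k^\varepsilon$, finitely many iterations show that $v_s$ and $v_s'$ have norm $O(1/\Theta)$ on $[C_1s,2C_1s]$. Thus $\tilde v=\chi(\rho/(C_1s))v_s$ satisfies $\|L\tilde v\|\le C/\Theta$.

Let $\tilde Z$ be a smooth function of $D/s$, equal to $1$ on $[-2,2]$ and supported in $[-4,4]$. By (10), each of the three functions

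$$h=\tilde v,\qquad h=s^{-1}D\tilde v,\qquad h=\tilde ZF\tilde v$$

satisfies $\|h\|\le C$ and $\|Lh\|\le C/\Theta$.

The difference $L-m^{-2}P$ is $\rho$ times a function of $K$ that vanishes within $c\kappa$ of the spectral support of $\Pi$. Our functions of $D/s$ have spread $\tau/(\Theta s)\le k^{-\varepsilon}\kappa$. By Lemma 3(iii), the difference is therefore negligible on each $h$.

We may now apply Lemma 5, with $H=2C_1s/m$, $\omega=4m^2s/k$, and $c\tau s^{-3/4}$ in place of $\tau$. Its hypotheses hold because $kH^2\tau s^{-3/4}\le Cs^{5/4}/\Theta\le C$, $\omega\le Ck^{2/3}$ and $\omega=2\kappa kH/C_1$. We obtain

$$\|h\|_*^2\lessapprox M_1:=k^{(N-2)/N}\tau^{-1}s^{3/4}.$$

Next,

$$\tilde v''=D\tilde v+\rho\tilde ZF\tilde v+\tilde Z(R\tilde v-L\tilde v).$$

The last term has $L^2$ norm $O(s^{3/4}/\Theta)$, and (5) applies to it with $\omega=4\Theta s/\tau$. Consequently $\|\tilde v''\|_*^2\lessapprox s^2M_1$. The one-dimensional trace inequality, used at each $x\in\Gamma$, gives

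$$|\tilde v(0)|_{q_0}^2\le C\big(s^{1/2}\|\tilde v\|_*^2+s^{-3/2}\|\tilde v''\|_*^2\big)\lessapprox s^{1/2}M_1 .\qquad∎$$

*Proof of Proposition 4.* We must show that $|v_s(0)|_q^2\lessapprox k^\nu\tau^{-\sigma}$. By (5),

$$|v_s(0)|_q^2\le Ck^\nu\tau^{-\sigma}(\Theta s)^\sigma|v_s(0)|_2^2. \tag{12}$$

Lemma 6(i) gives $|v_s(0)|_2^2\lessapprox s^{-1}+s^{-1/2}\Theta^{-1}$ for every $Z$, including the one with $s=k^\varepsilon$. We use $\sigma\le4/9$ in each of the following cases.

- If $s\ge\Theta^{4/5}$, this and (12) suffice. The flat case is included here.
- If $s<\Theta^{4/5}$ in the concave case, we use Lemma 6(ii) with a cutoff equal to $1$ on $[-1,1]$. It gives $|v_s(0)|_2^2\le C\Theta^{-4/5}$, while $(\Theta s)^\sigma\le\Theta^{4/5}$.
- If $s<\Theta^{4/5}$ in the convex case, we interpolate between $|v_s(0)|_2^2\lessapprox s^{-1}$ and Lemma 6(iii). The result is $k^\nu\tau^{-\sigma}s^{9\sigma/4-1}\le k^\nu\tau^{-\sigma}$. ∎

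## 3 STABILITY AND QUALIFICATION

We shall estimate $e^{\lambda t}y(t)$ at a time where it is largest. Since $b$ may concentrate near that time, $\lambda$ has to be selected.

**Lemma 7** *Let $\mathcal N\ge0$ be continuous and not identically zero on $[0,T]$, and let $\mu$ be a finite positive measure. Put $\omega_\lambda(s)=e^{\lambda s}\mathcal N(s)/\max_te^{\lambda t}\mathcal N(t)$. Every interval of length $\ell$ contains a $\lambda$ such that*

$$\int\omega_\lambda\,ds\int\omega_\lambda\,d\mu\le C\mu([0,T])/\ell ,$$

*where $C$ is an absolute constant.*

*Proof.* Let $E_n(\lambda)=\{\omega_\lambda\ge e^{-n}\}$ for $n\ge1$. These sets increase with $n$, so the product is at most $C\sum e^{-n}|E_n(\lambda)|\,\mu(E_n(\lambda))$.

For fixed $s$, the set of $\lambda$ with $s\in E_n(\lambda)$ is an interval, because $\log\omega_\lambda(s)$ is concave in $\lambda$. Let $\mu_n$ be the sum of the images of $\mu$ under the two endpoint maps, infinite endpoints being discarded. Its mass is at most $2\mu([0,T])$.

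If $s\in E_n(\lambda\pm h)$ for both signs and $s'\in E_n(\lambda)$, then

$$e^{\pm h(s'-s)}=\frac{\omega_{\lambda\pm h}(s')\,\omega_\lambda(s)}{\omega_{\lambda\pm h}(s)\,\omega_\lambda(s')}\le e^{2n},$$

and so $|E_n(\lambda)|\le4n/h$. Hence, for $h=5n/|E_n(\lambda)|$, the interval attached to any $s\in E_n(\lambda)$ has an endpoint in $[\lambda-h,\lambda+h]$. This gives $|E_n(\lambda)|\,\mu(E_n(\lambda))\le10n\,\mathcal M\mu_n(\lambda)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator.

The product is therefore at most $C\mathcal M(\sum e^{-n/2}\mu_n)(\lambda)$. The weak type inequality for $\mathcal M$ ends the proof. ∎

*Proof of Theorem 1.* Assumption (A2) implies $r>9N/8$. Theorem 2 then gives, for some $\varepsilon_0>0$ and all its functions $u$,

$$|u|_q^2\le Ck^{1-\varepsilon_0}\delta^{1-2/r}\|u\|_{L^2(\Omega)}^2. \tag{13}$$

Indeed it is enough to compare exponents at $\delta=1$, where $r>3(N-2)/2$ is needed, and at $\delta=k$, where $r>N+1$ is needed.

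Let $Eu=(u,u|_\Gamma)\in L^2(\Omega)\times L^q(\Gamma)$, and let $\lambda=k^2$ be large. For $0<t\le T$,

$$\mathcal K(t):=\|Ee^{-t|\mathcal A-\lambda|/2}\|^2\le Ck^{-\varepsilon_0}(k+k^{2/r}t^{2/r-1})+Ct^{-\alpha}. \tag{14}$$

To see this, divide $[k/2,2k]$ into intervals of length $\delta=\min\{k/2,\max\{1,1/(kt)\}\}$. The exponential weights of these intervals have bounded sum, and (13) gives the first term. On the rest of the spectrum $|\mathcal A-\lambda|\ge c(\mathcal A+1)$, and (4) gives the second term. Note that $\alpha<1-1/r$.

Normalize $\|y\|_{C(\bar Q)}=1$. Put $\mathcal N(t)=\|Ey(t)\|$ and $\beta(t)=1+|b(t)|_r$. Equation (1) reads $y'+\mathcal Ay=-E^*(ay,by)$, and $(ay,by)$ has dual norm at most $C\beta\mathcal N$. We integrate the modes above $\lambda$ from time $0$, and the other modes from time $T$. For $t\ge1/\lambda$ this yields

$$e^{\lambda t}\mathcal N(t)\le Ck\big(1+e^{\lambda T}\|y(T)\|_{L^2}\big)+C\int_0^T\mathcal K(|t-s|)\beta(s)e^{\lambda s}\mathcal N(s)\,ds. \tag{15}$$

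The inequality holds first for almost every $t$, by expansion in $H^1(\Omega)$, and then for all $t\ge1/\lambda$ by continuity. For $t\le1/\lambda$ the left side is bounded.

Fix $\eta>0$. Put $J_0=\int\omega_\lambda ds$ and $J_1=\int\omega_\lambda\beta^rds$, so that $J_0\le J_1\le C$. By Lemma 7, every interval $[\lambda_0,(1+\eta)\lambda_0]$ contains a $\lambda$ with $k^2J_0J_1\le C$. In particular $kJ_0\le C$.

As $0\le\omega_\lambda\le1$, we have $\int|t-s|^{-\gamma}\omega_\lambda(s)ds\le CJ_0^{1-\gamma}$ for $0\le\gamma<1$. Hölder's inequality and (14) now give

$$\int\mathcal K(|t-s|)\beta\,\omega_\lambda\,ds\le C\Big[k^{-\varepsilon_0}\big(kJ_0^{1-1/r}+k^{2/r}J_0^{1/r}\big)+J_0^{1-1/r-\alpha}\Big]J_1^{1/r}\le C\big(k^{-\varepsilon_0}+k^{\alpha-1+1/r}\big).$$

For large $\lambda_0$, the integral in (15) is thus absorbed by the maximum of the left side. Consequently

$$\|y(t)\|_{L^2}\le C\lambda_0^{1/2}e^{-\lambda_0t}\big(1+e^{(1+\eta)\lambda_0T}\|y(T)\|_{L^2}\big).$$

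If $y(T)=0$, we let $\lambda_0\to\infty$. If $\|y(T)\|_{L^2}$ is small and positive, we choose $\lambda_0$ so that the last parenthesis equals $2$, with $\eta$ such that $(1+\eta)\vartheta<t/T$. In the remaining case (2) is obvious. ∎

We return to the control problem of (Raymond, 1996), whose state equation is

$$\frac{\partial y}{\partial t}+Ay+\Phi(x,t,y)=0\ \text{ in }Q,\qquad\frac{\partial y}{\partial n_A}+\Psi(y,v)=0\ \text{ on }\Sigma. \tag{16}$$

Under the hypotheses made there, for bounded $y$ the derivative $\Phi_y'$ is bounded and $|\Psi_y'(y,v)|$ is dominated by a function in $L^r(\Sigma)$.

**Corollary 8** *Assume these hypotheses, (A1) and (A2).*

*(i) The difference of two solutions of (16) with the same control satisfies (2), with a constant that depends also on their sup norms.*

*(ii) The final values $y(T)$ of solutions of (1) are dense in $C(\bar\Omega)$. Equivalently, an adjoint state whose only datum is a nonzero measure on $\bar\Omega\times\{T\}$ has $p(0)\ne0$.*

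*Proof.* The difference in (i) solves an equation of the form (1).

For (ii), let $S(t,s)$ be the evolution operator of (1). Since $r>N+1$, its Duhamel series built on the Neumann heat kernel converges. It is strongly continuous on $C(\bar\Omega)$ and maps $L^2(\Omega)$ into $C(\bar\Omega)$ for $t>s$. The same is true for the adjoint equation.

Suppose that a measure $\mu$ annihilates all final values. Then $p(t)=S(T,t)^*\mu$ is a continuous solution of the adjoint equation for $t<T$, and $p(0)=0$. Theorem 1, with time reversed, gives $p=0$. Thus $\langle\mu,S(T,t)\varphi\rangle=0$ for all $\varphi\in C(\bar\Omega)$. Letting $t\to T$, we get $\mu=0$. ∎

In particular, suppose that the initial value is a free control and that the state constraint is imposed at time $T$ only. By (ii), the function in Raymond's weak qualification condition can be replaced by the final value of a linearized state. The weak condition then implies the strong one.

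The classical backward uniqueness theorems do not cover (1). Those of Lions and Malgrange (1960) and Bardos and Tartar (1973) require a form that is regular in time, up to a perturbation bounded from $H^1$ to $L^2$. Del Santo and Prizzi (2005) weaken the time regularity to an Osgood condition in the whole space. Unbounded interior potentials are treated in (Koch and Tataru, 2009) and (Kukavica and Xu, 2026), and elliptic unique continuation with unbounded Robin coefficients in (Li, 2023).

For $q=2$ and $\delta=1$, (3) holds without $\varepsilon$ by (Tataru, 1998). Barnett, Hassell and Tacy (2018) reprove it with the energy used in Lemma 6(i). In our range of $q>2$, the best earlier bound we know is that of Blair (2013). It holds for all Lipschitz metrics and has $2(N-2)/(3r)$ in place of $\nu=(N-2)/(2r)$. Theorem 2 improves this exponent for smooth boundaries in every dimension $N\ge3$.

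Several ideas are borrowed. The angular decomposition and the summation of $q$-th powers over short pieces come from (Smith and Sogge, 2007). Lemma 5 is a wave packet argument in the spirit of (Smith, 1998). Complex scaling near a concave boundary goes back to Hargé and Lebeau (1994). Lemma 7 is a one-dimensional variant of the lemma of Wolff (1992).

## REFERENCES

- Bardos, C. and Tartar, L. (1973) Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.*, **50**, 10-25.
- Barnett, A. H., Hassell, A. and Tacy, M. (2018) Comparable upper and lower bounds for boundary values of Neumann eigenfunctions and tight inclusion of eigenvalues, *Duke Math. J.*, **167**, 3059-3114.
- Blair, M. D. (2013) $L^q$ bounds on restrictions of spectral clusters to submanifolds for low regularity metrics, *Anal. PDE*, **6**, 1263-1288.
- Del Santo, D. and Prizzi, M. (2005) Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, *J. Math. Pures Appl.*, **84**, 471-491.
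- Hargé, T. and Lebeau, G. (1994) Diffraction par un convexe, *Invent. Math.*, **118**, 161-196.
- Koch, H. and Tataru, D. (2009) Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients, *Comm. Partial Differential Equations*, **34**, 305-366.
- Kukavica, I. and Xu, Q. (2026) Quantitative decay for linear parabolic equations, arXiv:2609.30630.
- Li, Z. (2023) Unique continuation for Robin problems with non-smooth potentials, arXiv:2304.04342.
- Lions, J. L. and Malgrange, B. (1960) Sur l'unicité rétrograde dans les problèmes mixtes paraboliques, *Math. Scand.*, **8**, 277-286.
- Raymond, J. P. (1996) Optimal control problem for semilinear parabolic equations with pointwise state constraints, in *Modelling and Optimization of Distributed Parameter Systems*, Chapman & Hall.
- Smith, H. F. (1998) A parametrix construction for wave equations with $C^{1,1}$ coefficients, *Ann. Inst. Fourier*, **48**, 797-835.
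- Smith, H. F. and Sogge, C. D. (2007) On the $L^p$ norm of spectral clusters for compact manifolds with boundary, *Acta Math.*, **198**, 107-153.
- Sogge, C. D. (1988) Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds, *J. Funct. Anal.*, **77**, 123-138.
- Sogge, C. D. (2014) *Hangzhou Lectures on Eigenfunctions of the Laplacian*, Princeton University Press.
- Tataru, D. (1998) On the regularity of boundary traces for the wave equation, *Ann. Scuola Norm. Sup. Pisa*, **26**, 185-206.
- Wolff, T. H. (1992) A property of measures in $\mathbb R^N$ and an application to unique continuation, *Geom. Funct. Anal.*, **2**, 225-284.
- Zworski, M. (2012) *Semiclassical Analysis*, American Mathematical Society.
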